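# Objective Reduction Is Hard on a Chain: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Objective reduction asks for a small subset of objectives that reproduces, exactly or up to an additive error, the dominance relation on a finite set of solutions. Brockhoff and Zitzler (2009) formalized this task as the problems δ-MOSS and k-EMOSS and showed, by three successive reductions, that both are $\mathcal{NP}$-hard.

This note proves their theorem with one construction and one equivalence. Each set of a set cover instance is replaced by its counting function. The solutions then form a chain, and a subset of the objectives preserves this chain exactly when the corresponding sets form a cover. The only external result used is the $\mathcal{NP}$-hardness of set cover.

**Keywords**

Multiobjective optimization, objective reduction, minimum objective sets, set cover, computational complexity.

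## 1 Motivation

When solutions are compared under many objectives, it is natural to ask which objectives can be dropped without affecting the comparisons. Brockhoff and Zitzler (2009) study two versions of this question. In δ-MOSS, the tolerated error is given and the number of objectives is minimized. In k-EMOSS, the number of objectives is bounded and the error is minimized. Their Theorem 2 states that both problems are $\mathcal{NP}$-hard. We regard it as their main theorem, since it is the reason for turning to exponential-time and heuristic algorithms.

The published proof encodes set cover in a set of pairwise incomparable solutions. However, the difficulty is already present when the solutions are totally ordered. In that case, omitting objectives can create ties but has no other effect, and only neighboring solutions need to be watched. This observation leads to:

- A direct proof of the theorem that treats both problems with the same instance;
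- Short derivations, from that instance, of hardness for inputs given as relations, for pairwise incomparable solutions, and for δ-MOSS with any fixed $\delta\ge 0$.

Section 2 discusses earlier work, Section 3 recalls the definitions, and Section 4 contains the proof.

## 2 Related Work

### 2.1 Objective Reduction

The framework goes back to Brockhoff and Zitzler (2006). The simplest earlier proof of the theorem that we know is the one in Brockhoff and Zitzler (2009, Appendix A). It passes through an auxiliary problem MOSS, whose input consists of relations instead of objective values:

$$\text{SET COVER}\ \le_T\ \text{MOSS}\ \le_T\ \delta\text{-MOSS}\ \le_T\ \text{k-EMOSS}.$$

The first reduction creates two solutions $\mathbf x_j,\mathbf x'_j$ per element, one relation per set, and an additional reversed order that makes all solutions incomparable. It is then verified that the reversed order must be selected, that the other selected relations yield a cover, and that this cover is minimum. The second reduction turns relations into numbers by topological sorting. The third tries all size bounds.

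Our proof keeps the basic idea of that construction: objectives stand for sets, and a tie signals that a set misses an element. Our instance can be obtained from theirs by discarding the reversed order and identifying $\mathbf x'_j$ with $\mathbf x_{j+1}$. The objective values then have a closed form, and the auxiliary problem, the forcing argument, the sorting, and the search over size bounds all become unnecessary.

Later work includes the mixed-integer models of Vázquez et al. (2018) and the study by Karzand (2026) of linear scores that preserve comparisons. Neither is used here.

### 2.2 Feature Selection

A related task is to select the fewest columns of a matrix that keep its rows distinct. Skowron and Rauszer (1992) proved it $\mathcal{NP}$-hard, Charikar et al. (2000) proved it hard to approximate, and Froese et al. (2016) examined its connections to hitting sets. In general, keeping solutions distinct is a weaker requirement than preserving dominance. On a chain the two coincide, so our construction can also be read as a covering reduction of the kind familiar from that literature.

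## 3 Theoretical Foundations

The notions in this section, and the two problems in the next, are those of Brockhoff and Zitzler (2009). Let $A$ be a set of $m\ge1$ solutions and let $f_1,\dots,f_k:A\to\mathbb R$ be objectives to be minimized. We refer to objectives by their indices and put $\mathcal F=\{1,\dots,k\}$. For $\mathcal G\subseteq\mathcal F$, $\delta\ge0$, and $x,y\in A$, write

$$x\preceq^{\delta}_{\mathcal G}y\quad:\Longleftrightarrow\quad f_i(x)-\delta\le f_i(y)\ \text{ for all } i\in\mathcal G .$$

The relation $\preceq_{\mathcal G}\;:=\;\preceq^0_{\mathcal G}$ is weak Pareto dominance with respect to $\mathcal G$.

DEFINITION 1: *Objective sets $\mathcal G$ and $\mathcal H$ are* δ-nonconflicting *if $\preceq_{\mathcal G}\;\subseteq\;\preceq^\delta_{\mathcal H}$ and $\preceq_{\mathcal H}\;\subseteq\;\preceq^\delta_{\mathcal G}$. The* error *of $\mathcal G$ is the least $\delta\ge0$ for which $\mathcal G$ and $\mathcal F$ are δ-nonconflicting.*

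DEFINITION 2: *An objective set is* δ-redundant *if it is δ-nonconflicting with one of its proper subsets. Among the subsets of $\mathcal F$ that are δ-nonconflicting with $\mathcal F$ and not δ-redundant, those of least cardinality are called* δ-minimum.

In particular, $\mathcal G$ has error $0$ if and only if $\preceq_{\mathcal G}\;=\;\preceq_{\mathcal F}$. A smallest set of error $0$ cannot be $0$-redundant, as it would then have a proper subset of error $0$. Thus the $0$-minimum sets are exactly the smallest sets of error $0$.

## 4 The Hardness of Computing Minimum Objective Sets

DEFINITION 3: *The input of both problems contains the values $f_i(x)$ for all $i\in\mathcal F$ and $x\in A$.*

- *In* δ-MOSS, *a number $\delta\ge0$ is also given, and a δ-minimum set is sought.*
- *In* k-EMOSS, *a bound $t\in\mathbb N$ is also given, and a set of least error among all $\mathcal G\subseteq\mathcal F$ with $|\mathcal G|\le t$ is sought.*

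As usual for search problems, $\mathcal{NP}$-hardness refers to polynomial-time Turing reductions. We reduce from SET COVER. An instance consists of sets $C_1,\dots,C_k$ with union $\{1,\dots,n\}$, $n\ge1$, and a bound $t$. Call $\mathcal G\subseteq\{1,\dots,k\}$ a *cover* if $\bigcup_{i\in\mathcal G}C_i=\{1,\dots,n\}$. Deciding whether a cover of size at most $t$ exists is $\mathcal{NP}$-complete (Karp, 1972).

### 4.1 A Reduction by Counting

THEOREM 1 (Brockhoff and Zitzler, 2009, Theorem 2): δ-MOSS *is $\mathcal{NP}$-hard, and so is* k-EMOSS.

PROOF: Given a SET COVER instance, compute in polynomial time

$$A=\{0,1,\dots,n\},\qquad f_i(x)=\bigl|C_i\cap\{1,\dots,x\}\bigr|\qquad(1\le i\le k).\tag{1}$$

We claim that, for every $\mathcal G\subseteq\mathcal F$,

$$\preceq_{\mathcal G}\ \text{ is the usual order }\le\text{ on }A\quad\Longleftrightarrow\quad\mathcal G\text{ is a cover.}\tag{2}$$

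Every $f_i$ is nondecreasing, so $x\le y$ implies $x\preceq_{\mathcal G}y$. For $x>y$, we have $x\preceq_{\mathcal G}y$ exactly when no $C_i$ with $i\in\mathcal G$ meets $\{y+1,\dots,x\}$. This never happens if $\mathcal G$ is a cover, and it happens for $(x,y)=(j,j-1)$ if the element $j$ is uncovered. This proves (2).

Since $\mathcal F$ is a cover, (2) shows that the sets of error $0$ are exactly the covers. Hence δ-MOSS with $\delta=0$ returns a smallest cover, and k-EMOSS with bound $t$ returns a cover if and only if one of size at most $t$ exists. Either answer decides the SET COVER instance. □

**Example 1** For $C_1=\{1,2\}$, $C_2=\{2,3\}$, and $C_3=\{3,4\}$, the construction gives the following values.

| $x$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $f_1(x)$ | 0 | 1 | 2 | 2 | 2 |
| $f_2(x)$ | 0 | 0 | 1 | 2 | 2 |
| $f_3(x)$ | 0 | 0 | 0 | 1 | 2 |

At every step to the right, $f_1$ or $f_3$ increases, so $f_2$ can be omitted. Omitting $f_3$ instead leaves the element $4$ uncovered and creates a tie between the solutions $3$ and $4$.

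### 4.2 Variants of the Problems

The proof of the theorem is complete. The original argument additionally gives hardness for inputs specified by relations and for pairwise incomparable solutions, the case that arises for Pareto front approximations. Both facts also follow from (2). Part (b) below uses the reversed order of Brockhoff and Zitzler (2009).

COROLLARY 1:

*(a) It is $\mathcal{NP}$-hard to find a smallest $\mathcal G$ with $\preceq_{\mathcal G}\;=\;\preceq_{\mathcal F}$ when the input consists of the relations $\preceq_{\{1\}},\dots,\preceq_{\{k\}}$ and $\preceq_{\mathcal F}$ (the problem* MOSS*).*

*(b) Theorem 1 holds when $A$ is required to be totally ordered by dominance, and also when its elements are required to be pairwise incomparable.*

*(c) Under either restriction in (b),* δ-MOSS *is $\mathcal{NP}$-hard for every fixed $\delta\ge0$.*

PROOF: (a) The relations can be read off from (1) in polynomial time.

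(b) The instance (1) is totally ordered. For the second case, add the objective $f_0(x)=-x$. For $\mathcal G\subseteq\{1,\dots,k\}$, the relation $\preceq_{\mathcal G}$ contains $\le$, so it is not the identity relation. Its intersection with $\ge$ is $\preceq_{\mathcal G\cup\{0\}}$, which by (2) is the identity exactly when $\mathcal G$ is a cover. The solutions are therefore pairwise incomparable, and the sets of error $0$ are exactly the sets $\mathcal G\cup\{0\}$ with $\mathcal G$ a cover. Conclude as before, with $t+1$ in place of $t$.

(c) Multiply all objective values by a fixed integer greater than $\delta$. Every positive difference of values then exceeds $\delta$, so $\preceq^\delta_{\mathcal G}\;=\;\preceq_{\mathcal G}$ for all objective sets $\mathcal G$. Hence the δ-minimum sets of the scaled instance are the $0$-minimum sets of the unscaled one. □

For completeness, Appendix A shows that the worst-case upper bound which accompanies the theorem in the original article also has a short justification.

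## 5 Conclusion

Replacing sets by their counting functions turns a set cover instance into a chain of solutions, and the objective sets that preserve this chain are exactly the covers. This yields the $\mathcal{NP}$-hardness of δ-MOSS and k-EMOSS at once. It also shows that the hardness does not depend on trade-offs: it persists when no two objectives rank any pair of solutions in opposite strict orders.

## References

Brockhoff, D., and Zitzler, E. (2006). Are all objectives necessary? On dimensionality reduction in evolutionary multiobjective optimization. In *Parallel Problem Solving from Nature (PPSN IX)*, volume 4193 of *LNCS*, pp. 533–542. Berlin: Springer.

Brockhoff, D., and Zitzler, E. (2009). Objective reduction in evolutionary multiobjective optimization: Theory and applications. *Evolutionary Computation*, 17(2):135–166.

Charikar, M., Guruswami, V., Kumar, R., Rajagopalan, S., and Sahai, A. (2000). Combinatorial feature selection problems. In *Symposium on Foundations of Computer Science (FOCS 2000)*, pp. 631–640. IEEE.

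Froese, V., van Bevern, R., Niedermeier, R., and Sorge, M. (2016). Exploiting hidden structure in selecting dimensions that distinguish vectors. *Journal of Computer and System Sciences*, 82(3):521–535. arXiv:1512.01150.

Karp, R. M. (1972). Reducibility among combinatorial problems. In R. E. Miller and J. W. Thatcher (Eds.), *Complexity of Computer Computations*, pp. 85–103. New York: Plenum.

Karzand, M. (2026). Dimension reduction for comparison and optimization. arXiv:2612.42036.

Skowron, A., and Rauszer, C. (1992). The discernibility matrices and functions in information systems. In R. Słowiński (Ed.), *Intelligent Decision Support*, pp. 331–362. Dordrecht: Kluwer.

Vázquez, D., Fernández-Torres, M. J., Ruiz-Femenia, R., Jiménez, L., and Caballero, J. A. (2018). MILP method for objective reduction in multi-objective optimization. *Computers & Chemical Engineering*, 108:382–394.

## Appendix A Running Time of Exact Computation

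Brockhoff and Zitzler (2009, Theorem 3) give the bound $O(m^2k2^k)$ for an algorithm that merges families of objective sets. Plain enumeration meets the same bound, counting arithmetic operations and comparisons at unit cost. The statement below concerns this bound only and makes no claim about their particular algorithm.

PROPOSITION 1: *In time $O(m^2k2^k)$, one can solve* k-EMOSS*, and one can find a δ-minimum set or determine that none exists.*

PROOF: It suffices to compute the error of a given $\mathcal G\subseteq\mathcal F$ and to test it for δ-redundancy in time $O(m^2k)$.

For $\mathcal H\subseteq\mathcal G$, the inclusion $\preceq_{\mathcal G}\;\subseteq\;\preceq^\delta_{\mathcal H}$ always holds. So nested sets $\mathcal H\subseteq\mathcal G$ are δ-nonconflicting if and only if $\preceq_{\mathcal H}\;\subseteq\;\preceq^\delta_{\mathcal G}$. Applied to $\mathcal G\subseteq\mathcal F$, this shows that the error of $\mathcal G$ is

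$$\max\{f_i(x)-f_i(y)\;:\;i\in\mathcal F,\ x,y\in A,\ x\preceq_{\mathcal G}y\},$$

where the pairs with $x=y$ make the maximum nonnegative.

Enlarging $\mathcal H$ can only shrink $\preceq_{\mathcal H}$, so for redundancy it is enough to examine the subsets $\mathcal G\setminus\{i\}$ with $i\in\mathcal G$. Such a subset fails to be δ-nonconflicting with $\mathcal G$ exactly when there is a pair $(x,y)$ with $f_i(x)-f_i(y)>\delta$ for which $i$ is the only objective of $\mathcal G$ in which $x$ is worse than $y$.

One pass over the $m^2$ ordered pairs, with $O(k)$ work per pair, finds both the error and all such indices $i$. □
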